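# Stabilization of Nonlinear Systems Across an AWGN Fading Channel: The Critical Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how fast a noisy nonlinear process may grow if it is to be mean-square stabilized with finite average transmit power. The link is an additive white Gaussian noise (AWGN) fading channel with feedback and no peak power limit. Its squared gain is constant over blocks of length $n$ and falls below $x$ with probability of order $x^d$. If the transmitter knows the current gain, let $\kappa=1/(1-d)$, with $\kappa=\infty$ for $d\ge1$. If $n=1$ and it knows only past gains, let $\kappa=1+d$.

We prove that a scalar process with Gaussian disturbance and slope of order $|z|^{b-1}$ is stabilizable if and only if $b^n\le\kappa$. Otherwise it diverges almost surely under every finite-power scheme. For polynomial vector processes whose nonlinearity is matched to the input and whose linear part is controllable within one block, $b$ is replaced by a dynamical degree $\delta$. If $\delta^n<\kappa$, stabilization is possible for every disturbance law with finite moments. If $\delta^n>\kappa$, it is impossible for some such law, and for every nondegenerate Gaussian law when the coefficients are rational. Independent fading and a class of Markov fading are covered.

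## I. Introduction

A basic problem of networked control is to find the communication resources needed for stabilization. For linear processes it has been studied for the AWGN channel [1], links with random rate [2], general noisy channels [3] and power-constrained fading channels [4]. Su, Gupta and Chesi [5] consider block fading with finitely many gains and let the transmit power depend on the current gain. They minimize the average power over such allocations by a geometric program. For nonlinear processes, there is a data-rate theorem for local stabilization [6]. There are also capacity bounds in terms of the Jacobian determinant [7], [8], and limitations in terms of Lyapunov exponents [9].

In this note, we ask whether the minimum average power is finite at all when the process is nonlinear and its disturbance is unbounded. Capacity bounds do not suggest an obstruction, since the capacity of a Rayleigh fading channel grows without limit with the power. We show that there is one, and we locate it. For example, across a fast Rayleigh fading channel whose current gain is unknown to the transmitter, a scalar quadratic process with Gaussian disturbance can be stabilized. A cubic one diverges almost surely, whatever the power and the code.

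The reason is a race between two doubly exponential rates. On an event of probability $e^{-u}$, the transmitter can afford a power of about $e^u$. A fade that defeats this power has probability about $e^{-(\kappa-1)u}$. Each lost block therefore multiplies $u$ by $\kappa$. The same block multiplies the logarithm of the state by about $\delta^n$. The main contribution of this note is to prove that the comparison of these two numbers decides stabilizability among all causal schemes. The result is complete for the scalar processes of Theorem 1. For polynomial vector processes, Theorem 2 gives the threshold apart from the case of equality. Its sufficiency part assumes a matched nonlinearity and controllability within a block, and its Gaussian converse assumes rational or almost any coefficients. To the best of our knowledge, such a threshold has not been established before.

Several ingredients have precedents. Spending large power after rare events is classical in feedback coding [12]. The resulting geometric growth of the diversity gain with the number of attempts appears in [13], [14], and partial channel inversion is used in [15]. The quantity $\log\delta$ is a version of the algebraic entropy of Bellon and Viallet [11]. The closest result in spirit is Guo's critical exponent $b=4$ in adaptive control [10], where the obstacle is an unknown parameter.

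**Notation:** The Euclidean norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $x^+=\max\{x,0\}$. Logarithms are natural. The letters $C,c$ denote positive constants that may change between occurrences and do not depend on time or on the noise realization. A Gaussian disturbance has zero mean and positive definite covariance.

## II. Problem Formulation

The process is
$$
Z(k+1)=f(Z(k))+BU(k)+V(k),\qquad Z(0)=V(-1), \tag{1}
$$
with $Z(k)\in\mathbb R^l$ and $U(k)\in\mathbb R^m$. The disturbances $V(k)$, $k\ge-1$, are independent and identically distributed (i.i.d.). Their law $\mu$ has finite moments of all orders.

During block $j$, that is, for $jn\le k<(j+1)n$, the channel is
$$
Y(k)=g_jX(k)+W(k),
$$
where the $W(k)$ are i.i.d. standard normal. The three sequences $V$, $W$ and $g$ are independent. Until Section IV the gains $g_j>0$ are i.i.d. We write $G_j=g_j^2$ and assume that $\mathbb E[G_j]<\infty$ and
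$$
c_-x^d\le\Pr(G_j\le x)\le c_+x^d,\qquad 0<x\le1. \tag{2}
$$
The number $d>0$ is the diversity order. It equals $1$ for Rayleigh fading, the number of branches for maximal-ratio combining of independent Rayleigh branches, and the shape parameter for Nakagami fading.

A *scheme* consists of an encoder and a controller, which may share an independent random seed. The controller computes $U(k)$ from $Y(0),\dots,Y(k)$ and $g_0,\dots,g_j$. The encoder computes $X(k)$ from $Z(0),\dots,Z(k)$, from $Y(0),\dots,Y(k-1)$, and from its channel state information (CSI). We consider two cases.

- *Current CSI*, as in [5]: $n\ge1$, and the encoder knows $g_0,\dots,g_j$.
- *Delayed CSI*, as in [4]: $n=1$, and the encoder knows $g_0,\dots,g_{k-1}$.

Define
$$
\kappa=\begin{cases}1+d,&\text{delayed CSI},\\ 1/(1-d),&\text{current CSI},\ d<1,\\ \infty,&\text{current CSI},\ d\ge1.\end{cases} \tag{3}
$$

A scheme has *finite power* if $\limsup_{T\to\infty}T^{-1}\sum_{k<T}\mathbb E[X(k)^2]<\infty$. The process is *stabilizable* if some finite-power scheme achieves $\sup_k\mathbb E|Z(k)|^2<\infty$.

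We need two facts about the channel. The first allows the encoder to raise its power without informing the decoder beforehand.

**Lemma 1.** Let $\beta=\kappa-1$ if $\kappa<\infty$, and let $\beta>0$ be arbitrary otherwise. There are $q\ge0$ and a function $h>0$, equal to $1$ under delayed CSI, such that $\mathbb E[h(g_j)^2]<\infty$ and $\Gamma_j=h(g_j)^2G_j$ satisfies
$$
\Pr(\Gamma_j<e^{-s})\le C(1+s)^qe^{-\beta s},\qquad s\ge0. \tag{4}
$$
Moreover, a level $s\in\{1,2,\dots\}$, a word $a\in\mathbb Z^m$ and an offset $t\in[-1,1]$, all unknown to the decoder, can be sent in one channel use with
$$
|X|\le C\,h(g_j)\,e^{s/2}s^2(1+|a|)^{m+3}. \tag{5}
$$
The decoder's outputs $\hat a\in\mathbb Z^m$ and $\hat t\in[-1,1]$ satisfy the following.

1. If $\Gamma_j\ge e^{-s}$, then either $\hat a=a$ and $|\hat t-t|\le|W|(e^s\Gamma_j)^{-1/2}$, or $|a|,|\hat a|\le|W|^{1/2}$.
2. If $\Gamma_j<e^{-s}$, then $|\hat a|\le|W|^{1/2}$.

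*Proof.* Under delayed CSI, (4) follows from (2). Under current CSI with $d\ge1$, take $h^2=G^{\epsilon-1}$ with $0<\epsilon<\min\{1,d/\beta\}$.

Under current CSI with $d<1$, take $h^2=G^{-d}\log^{-2}(e+1/G)$. The range $e^{-i-1}<G\le e^{-i}$ contributes $O(i^{-2})$ to its mean, so the mean is finite. Also, $\Gamma<e^{-s}$ implies $G^{1-d}\le C(1+s)^2e^{-s}$. This gives (4) with $\beta=d/(1-d)$.

For the code, put
$$
\varrho(s,a)=e^{s/2}(1+|a|)^2,\qquad \Lambda(s,a)=\varrho(s,a)\,s^2(1+|a|)^{m+1}.
$$
Place intervals of lengths $6\varrho(s,a)$ end to end on $[0,\infty)$, in increasing order of $\Lambda$. The interval of $(s,a)$ ends no later than
$$
6\Lambda(s,a)\sum_{s',a'}(s')^{-2}(1+|a'|)^{-m-1}=C\Lambda(s,a).
$$
Let $y(s,a)$ be its midpoint. The encoder sends $X=h(g_j)\,(y(s,a)+te^{s/2})$, which satisfies (5).

The decoder accepts $(\hat s,\hat a)$ if $Y/\sqrt{\Gamma_j}$ is within $2\varrho(\hat s,\hat a)$ of $y(\hat s,\hat a)$ and $\Gamma_j\ge e^{-\hat s}$. It then obtains $\hat t$ by clipping $e^{-\hat s/2}(Y/\sqrt{\Gamma_j}-y(\hat s,\hat a))$ to $[-1,1]$. If no pair is accepted, it outputs $\hat a=0$ and $\hat t=0$.

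Accepting a wrong pair requires $|W|\ge\sqrt{\Gamma_j}\,\varrho(\hat s,\hat a)\ge|\hat a|^2$. If $\Gamma_j\ge e^{-s}$, missing the true pair likewise requires $|W|\ge|a|^2$, while accepting it gives the stated bound on $\hat t-t$. If $\Gamma_j<e^{-s}$, the true pair is never accepted. $\square$

The second fact bounds from below the probability that fading silences an arbitrary scheme for $r$ blocks. Let $\mathbb P$ be the law of the closed loop. Take probability laws $\nu_i\le e^{\omega_i}\mu$ for $0\le i\le rn$, and thresholds $\epsilon_0,\dots,\epsilon_{r-1}\in(0,1]$. We use two further laws.

- Under $\mathbb P'$, the disturbance $V(i-1)$ has law $\nu_i$ for $i\le rn$, and $G_j$ is conditioned on $G_j\le\epsilon_j$ for $j<r$. Everything else is unchanged.
- Under $\mathbb Q$, the disturbances and gains are as under $\mathbb P'$, but $Y(k)=W(k)$. The controls are then independent of the disturbances.

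Let $I_k$ be the relative entropy of $\mathbb P'$ with respect to $\mathbb Q$, restricted to the seed, all disturbances, all gains and $Y(0),\dots,Y(k-1)$.

**Lemma 2.** Let $\kappa<\infty$, and suppose that $\mathbb E[X(k)^2]\le M2^k$ for all $k$. The thresholds can be chosen, using only the channel, $M$ and the $\omega_i$, so that $I_{rn}\le1/8$ and
$$
\mathbb P'\le e^\Omega\,\mathbb P,\qquad \Omega=C_M\kappa^r+\sum_{i=0}^{rn}\kappa^{\,r-\lfloor i/n\rfloor}\omega_i. \tag{6}
$$
Here $C_M$ depends only on $M$ and the channel. Consequently, every event $E$ determined by $Z(0),\dots,Z(rn)$ satisfies
$$
\mathbb P(E)\ge e^{-\Omega}\left(\mathbb Q(E)-\tfrac14\right). \tag{7}
$$
The same holds if a constant is added to $Z(0)$.

*Proof.* Let $\chi=1$ under delayed CSI and $\chi=1-d$ under current CSI, so that $\kappa=1+d/\chi$. Set $\omega_i=0$ for $i>rn$, and define recursively
$$
\Omega_j=\sum_{i<(j+1)n}\omega_i+\sum_{i<j}\log\frac1{c_-\epsilon_i^d},\qquad
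\epsilon_j=\exp\left(-\frac{\Omega_j+C_0(j+1)}{\chi}\right).
$$

Let $k$ lie in block $j<r$. Apart from $g_j$, the random variables that determine $X(k)$ have a joint likelihood ratio of at most $e^{\Omega_j}$. Under current CSI, $g_j$ contributes a further factor of at most $1/(c_-\epsilon_j^d)$. Since $G_j\le\epsilon_j$ under $\mathbb P'$ and $c_-\le1$, in both cases
$$
\mathbb E'[G_jX(k)^2]\le c_-^{-1}M2^ke^{\Omega_j}\epsilon_j^\chi\le2^{-k-3},
$$
provided $C_0$ is large in terms of $M$, $n$ and $c_-$. The chain rule gives
$$
I_{rn}=\tfrac12\sum_{k<rn}\mathbb E'\big[G_{\lfloor k/n\rfloor}X(k)^2\big]\le\tfrac18 .
$$

The total likelihood ratio is at most $e^{\Omega_r}$, and
$$
\Omega_{j+1}\le\kappa\Omega_j+C(j+1)+\sum_{\lfloor i/n\rfloor=j+1}\omega_i .
$$
Since $\kappa>1$, iteration yields (6). Pinsker's inequality gives $\mathbb P'(E)\ge\mathbb Q(E)-1/4$, and (7) follows. The value of $Z(0)$ played no role. $\square$

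Every finite-power scheme satisfies the hypothesis of Lemma 2 for some $M$.

## III. The i.i.d. Case

### A. Scalar systems

Let $l=m=1$ and $B=1$. Suppose that $f$ is continuously differentiable and that, for a real number $b\ge1$,
$$
c|z|^{b-1}\le|f'(z)|\le C|z|^{b-1}\quad\text{for all large }|z|. \tag{8}
$$
Every polynomial of degree $b$ satisfies (8).

**Theorem 1.** Under (8) and with Gaussian disturbance, the process (1) is stabilizable if and only if
$$
b^n\le\kappa. \tag{9}
$$
If (9) fails, then $|Z(k)|\to\infty$ almost surely under every finite-power scheme.

*Proof.* "$\Leftarrow$" We use only the bound $|f(z)|\le C(1+|z|)^b$. By increasing $b$ if necessary, we may assume that $b^n=1+\beta$, with $\beta$ as in Lemma 1. Fix $M>\max\{2,2\beta\}$ and put $L=(q+1)/\beta$.

Write $x(k)=\log(e+|Z(k)|)$, and let $x=x(jn)$. Throughout block $j$ the encoder uses the level $s=\lceil Mx+L\log x\rceil$. It sends the word and offset defined by
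$$
a=\lceil\log^+|f(Z(k))|\rceil,\qquad f(Z(k))=te^a .
$$
The controller applies $U(k)=-\hat te^{\hat a}$.

Put $\Delta=\frac12(s+\log\Gamma_j)^+$. In every case of Lemma 1,
$$
|f(Z(k))+U(k)|\le(1+|W(k)|)e^{a-\Delta}+2e^{|W(k)|^{1/2}} .
$$
Since $a\le bx(k)+C$, it follows that
$$
x(k+1)\le(bx(k)-\Delta)^++\zeta(k),\qquad \zeta(k)=C+|W(k)|^{1/2}+\log(1+|V(k)|).
$$
We iterate over the block and keep $\Delta$ only in the last step. This gives
$$
x((j+1)n)\le(b^nx-\Delta)^++\zeta, \tag{10}
$$
where $\zeta$ is $b^{n-1}$ times the sum of the $\zeta(k)$ over the block. The variable $\zeta$ has all exponential moments and is independent of $x$ and $g_j$.

By (4) and $M>2\beta$,
$$
\mathbb E[e^{-M\Delta}\mid x]\le\sum_{i\ge1}e^{-M(i-1)/2}\Pr(\Gamma_j<e^{i-s}\mid x)\le C(1+s)^qe^{-\beta s}\le Cx^{-1}e^{-\beta Mx}.
$$
Let $H(x)=x^{L+12}e^{Mx}$. Using (10) and $b^n-\beta=1$, we obtain
$$
\mathbb E[H(x((j+1)n))\mid x]\le Cx^{L+12}\left(1+x^{-1}e^{Mx}\right)\le\tfrac12H(x)+C .
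$$
Hence $\sup_j\mathbb E[H(x(jn))]<\infty$.

Within the block, $a\le C(x+\zeta)$, so (5) gives $\mathbb E[X(k)^2]\le C\,\mathbb E[H(x)]$. Thus the power is finite. Within the block we also have $x(k)\le b^nx+\zeta$. Since $M$ can be taken larger than $2b^n$, the state is bounded in mean square.

"$\Rightarrow$" Suppose that $b^n>\kappa$, and fix $\theta$ with $\kappa^{1/n}<\theta<b$. We first prove the following claim.

*Claim.* For each $M$ there is $p_M>0$ such that $\mathbb P(|Z(k)|\to\infty)\ge p_M$ for every scheme with $\mathbb E[X(k)^2]\le M2^k$ and every initial state $Z(0)=z_0+V(-1)$, $z_0\in\mathbb R$.

For a large number $L$, let
$$
R_k=\exp(L\theta^k),\qquad \tau=\inf\{k\ge0:|Z(k)|<R_k\}.
$$
Apply Lemma 2 with $\nu_0$ uniform on $[0,e^{2L}]$ and $\nu_i=\mu$ for $i\geq1$. Then $\Omega\le C_{L,M}\kappa^r$.

Fix all controls and all disturbances except $V(-1)$, and regard $Z(k)$ as a function of $Z(0)$. Divide the set $\{\tau=k\}$ into at most $2^k$ parts according to the signs of $Z(0),\dots,Z(k-1)$. By (8), on each part this function is injective, and its derivative has modulus at least $\prod_{i<k}cR_i^{b-1}$. Its values lie in $(-R_k,R_k)$. Therefore
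$$
\mathbb Q(\tau=k)\le\frac{2^{k+1}R_k}{e^{2L}\prod_{i<k}cR_i^{b-1}}
\le\exp\left(C(k+1)-L-L\eta(\theta^k-1)\right),
$$
where $\eta=(b-\theta)/(\theta-1)>0$. For large $L$, this yields
$$
\mathbb Q(\tau=k)\le\exp(-c_1L\theta^k),\qquad k\ge0, \tag{11}
$$
with $c_1=\frac12\min\{1,\eta\}$.

We next show that the scheme is unlikely to recover after the fade ends. For $k\ge rn$, redefine $\mathbb Q$ by
$$
Y(k)=\sqrt{(1+G_j)(1+P_k)}\;W(k),\qquad P_k=e^\Omega M2^k,\quad j=\lfloor k/n\rfloor .
$$
The controls remain independent of the disturbances, so (11) still holds. We have $\mathbb E'[X(k)^2]\le P_k$ and $1+G_jX^2\le(1+G_j)(1+X^2)$. The formula for the relative entropy of two normal laws then gives
$$
I_{k+1}-I_k\le\tfrac12\mathbb E'\log(1+G_j)+\tfrac12\log(1+P_k)\le C_{L,M}(\kappa^r+k). \tag{12}
$$

By the data processing inequality,
$$
\mathbb P'(\tau=k)\,\log\frac1{\mathbb Q(\tau=k)}\le I_k+\log2 .
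$$
Combining this with (11), (12) and $I_{rn}\le1/8$, we get
$$
\mathbb P'(\tau<\infty)\le\sum_{k\ge0}\frac1{c_1L\theta^k}+C_{L,M}\sum_{i\ge1}\frac{i(\kappa^r+rn+i)}{\theta^{rn+i}} .
$$
Choose $L$ so that the first term is at most $1/4$. Since $\theta^n>\kappa$, we can then choose $r$ so that the second is at most $1/4$. By (6), $\mathbb P(\tau=\infty)\ge e^{-\Omega}/2$, which proves the claim.

Now take any finite-power scheme. Let $\mathcal F_j$ be generated by the seed, the gains and channel noises before block $j$, and the disturbances $V(i)$ with $i\le jn-2$. Given $\mathcal F_j$, the loop from time $jn$ onward has the form in the claim, and its power satisfies the required bound whenever $M$ is at least
$$
\mathcal E_j=\sum_{i\ge0}2^{-i}\,\mathbb E[X(jn+i)^2\mid\mathcal F_j].
$$
Finite power implies $\sum_{j<J}\mathbb E[\mathcal E_j]\le CJ$. By Fatou's lemma, $\liminf_j\mathcal E_j<\infty$ almost surely. The claim then shows that
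$$
\limsup_{j\to\infty}\mathbb P(|Z(k)|\to\infty\mid\mathcal F_j)>0\quad\text{almost surely.}
$$
By Lévy's zero-one law, these conditional probabilities converge to the indicator of divergence. That indicator is thus almost surely $1$. $\square$

**Example 1.** Consider fast Rayleigh fading with delayed CSI and maximal-ratio combining. A scalar polynomial process of degree $b\ge2$ with Gaussian disturbance is stabilizable exactly when there are at least $b-1$ independent branches. No increase in power replaces a missing branch. With current CSI, one Rayleigh branch suffices for every degree.

### B. Vector systems

Let $f$ be a polynomial map. Define $\Phi_0(z)=z$ and
$$
\Phi_k(z;v_1,\dots,v_k)=f(\Phi_{k-1}(z;v_1,\dots,v_{k-1}))+v_k .
$$
Let $D_k$ be the degree of $\Phi_k$ in $z$, with the $v_i$ treated as indeterminates. Since $D_{k+i}\le D_kD_i$, we can define the *dynamical degree*
$$
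\delta=\max\Big\{1,\ \lim_{k\to\infty}D_k^{1/k}\Big\}.
$$
If $\delta>1$, then $D_k\ge\delta^k$ for all $k$. The degree of $\Phi_k$ in $v_i$ is $D_{k-i}$. Its total degree is therefore at most $S_k=D_0+\dots+D_k$, and $S_k^{1/k}\to\delta$.

For sufficiency, we assume that
$$
f(z)=Az+B\varphi(z),\qquad (A+BK)^n=0\ \text{ for some }K, \tag{13}
$$
with $\varphi$ polynomial. Such a $K$ exists if $(A,B)$ is controllable and $n\ge l$, as assumed in [5]. If $B$ is invertible, (13) holds for every $f$ and $n$.

**Theorem 2.** Let $f$ be polynomial.

1. If $\delta^n<\kappa$ and (13) holds, the process (1) is stabilizable for every law $\mu$ with finite moments.
2. If $\delta^n>\kappa$, there is a law $\mu$ with finite moments for which, whatever $B$ is, every finite-power scheme has $\sup_k\mathbb E|Z(k)|^p=\infty$ for all $p>0$.
3. In statement 2, $\mu$ can be any Gaussian law if $f$ has rational coefficients. The same is true for Lebesgue-almost every member of any family whose coefficients are rational-coefficient polynomials in finitely many real parameters.

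The sufficiency proof uses a power adaptation in which the encoder tracks how unlikely its recent history has been.

**Lemma 3.** Let $1<\theta<\kappa$. Let $\sigma_j\ge0$ be a fixed function of the noises $V(k),W(k)$ in block $j$, and let $u_0\ge0$ be a function of $V(-1)$. Suppose that $e^{\sigma_j}$ and $e^{u_0}$ have finite means. For any commands $U^*(k)$ known to the encoder, there is a scheme with
$$
U(k)=\gamma_jU^*(k)+\xi(k),\qquad \gamma_j\in\{0,1\},\qquad |\xi(k)|\le\sqrt m+2|W(k)|^{1/2}
$$
in block $j$, such that the sequence
$$
u_{j+1}=\theta(1-\gamma_j)u_j+\sigma_j \tag{14}
$$
satisfies $\sup_j\mathbb E[e^{u_j}]<\infty$. Moreover,
$$
X(k)^2\le Ch(g_j)^2e^{\alpha u_j}(1+u_j)^4(1+|U^*(k)|)^{2m+6}, \tag{15}
$$
where $\alpha<1$ depends only on $\theta$ and the channel.

*Proof.* Take $\beta>\theta-1$ in Lemma 1, and choose $\alpha\in(0,1)$ with $\theta-\alpha\beta<1$. Set $s_j=\lfloor\alpha u_j\rfloor+1$, and let $\gamma_j$ be the indicator of $\Gamma_j\ge e^{-s_j}$. At time $jn$ the encoder can reconstruct the noises and gains of all earlier blocks, so it knows $u_j$.

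The encoder sends an integer vector nearest to $U^*(k)$, at level $s_j$ and with offset $0$. The controller applies $U(k)=\hat a$. Lemma 1 gives the bound on $\xi(k)$ and (15). Finally, by (4),
$$
\mathbb E[e^{u_{j+1}}\mid u_j]\le\mathbb E[e^{\sigma_j}]\left(1+C(1+u_j)^qe^{(\theta-\alpha\beta)u_j}\right)\le\tfrac12e^{u_j}+C .\qquad\square
$$

The necessity proof uses an elementary estimate of Cartan type. It does not depend on where the intervals are located, so controls that are independent of the disturbances cannot weaken it.

**Lemma 4.** Let $F$ be a nonzero real polynomial whose lexicographically leading term has coefficient $c_F$ and total degree $N$. Let the entries of $T$ be independent and uniform on intervals of length $2R$. Then
$$
\mathbb E\left[\log^+\frac{|c_F|R^N}{|F(T)|}\right]\le N .
$$

*Proof.* Let $F_1(t_2,t_3,\dots)\,t_1^{N_1}$ be the leading term of $F$ in its first variable. Given the other entries of $T$, almost surely $F(T)=F_1\prod_{i=1}^{N_1}(T_1-z_i)$ with complex numbers $z_i$. For each root,
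$$
\mathbb E\left[\log^+\frac R{|T_1-z_i|}\right]\le\frac1{2R}\int_{-R}^R\log\frac R{|t|}\,dt=1 .
$$
Since $\log^+(xy)\le\log^+x+\log^+y$, induction on the number of variables, applied to $F_1$, completes the proof. $\square$

*Proof of Theorem 2.* "$\Leftarrow$" (statement 1). Choose $\theta$ with $\delta^n<\theta<\kappa$. Put
$$
\zeta_{-1}=\log(e+|V(-1)|),\qquad \zeta_j=\sum_{k=jn}^{(j+1)n-1}\log(e+|V(k)|+|W(k)|).
$$
Apply Lemma 3 with $U^*(k)=KZ(k)-\varphi(Z(k))$, $\sigma_j=M\zeta_j$ and $u_0=M\zeta_{-1}$. The number $M$ will be chosen last.

Let $\tilde V=V+B\xi$ and $x_j=\log(e+|Z(jn)|)$. In block $j$,
$$
Z(k+1)=\begin{cases}(A+BK)Z(k)+\tilde V(k),&\gamma_j=1,\\ f(Z(k))+\tilde V(k),&\gamma_j=0.\end{cases}
$$
Fix an integer $J\ge1$ with $S_{Jn}\le\theta^J$. The following bounds hold with constants independent of $M$.

- If $\gamma_j=1$, then $x_{j+1}\le C\zeta_j$, by (13).
- If $\gamma_j=\dots=\gamma_{j+J-1}=0$, then $x_{j+J}\le\theta^Jx_j+C(\zeta_j+\dots+\zeta_{j+J-1})$, by the degree bound on $\Phi_{Jn}$.
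- In all cases, $\log(e+|Z(k)|)\le C(x_j+\zeta_j)$ for $jn\le k\le(j+1)n$.

Let $i$ be the last index below $j$ with $\gamma_i=1$, or $-1$ if there is none. Divide the intervening blocks into groups of $J$ and a remainder of fewer than $J$. The three bounds and (14) give
$$
x_j\le C\sum_{t=i}^{j-1}\theta^{j-1-t}\zeta_t=\frac{Cu_j}M .
$$
Hence $1+|Z(k)|+|U^*(k)|\le\exp(Cu_j/M+C\zeta_j)$ throughout block $j$. The variables $u_j$, $\zeta_j$ and $g_j$ are independent, and $\zeta_j$ has all exponential moments. Since $\alpha<1$, for large $M$ both $\mathbb E|Z(k)|^2$ and the mean of (15) are at most $C\,\mathbb E[e^{u_j}]$. This is bounded in $j$.

"$\Rightarrow$" (statements 2 and 3). Some component of $\Phi_k$ has degree at least $D_k/l$ in some coordinate of $z$. Order the variables with that coordinate first, and let $c_k\ne0$ be the lexicographically leading coefficient of that component.

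Let $R\ge e^4$, and suppose that the uniform law on $[-R,R]^l$ is at most $e^{\omega(R)}\mu$. Apply Lemma 2 with $r=\lceil k/n\rceil$, taking this uniform law for $\nu_0,\dots,\nu_k$ and $\mu$ for the others. We have
$$
Z(k)=\Phi_k\big(V(-1);\,BU(0)+V(0),\dots,BU(k-1)+V(k-1)\big).
$$
Under $\mathbb Q$ and given the controls, the entries of these arguments are independent and uniform on intervals of length $2R$. By Lemma 4 and Markov's inequality,
$$
\log|Z(k)|\ge\log|c_k|+\frac{D_k}l(\log R-4)
$$
with $\mathbb Q$-probability at least $3/4$. By (7), for $k\ge1$,
$$
\log\mathbb E|Z(k)|^p\ge p\log|c_k|+\frac{pD_k}l(\log R-4)-Ck\kappa^{k/n}(1+\omega(R)), \tag{16}
$$
where $C$ does not depend on $k$ or $R$.

For statement 2, choose $R_k\ge e^8$ so large that $\log|c_k|\ge-(D_k/4l)\log R_k$. Let $\mu$ be the mixture of the uniform laws on $[-R_k,R_k]^l$, $k\ge1$, with weights proportional to $R_k^{-k}$. All its moments are finite, and we can take $\omega(R_k)=k\log R_k$. The right side of (16) is then at least
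$$
\left(\frac{p\,\delta^k}{4l}-Ck^2\kappa^{k/n}\right)\log R_k ,
$$
which tends to infinity.

For statement 3, it suffices to find $C_1\ge0$ such that
$$
\log|c_k|\ge-C_1D_k\quad\text{for infinitely many }k. \tag{17}
$$
Indeed, $\omega(R)$ is finite for a Gaussian law. With $\log R=4+l(C_1+1)$, the right side of (16) tends to infinity along these $k$.

Take $1<\vartheta<\delta$. The sequence $D_k\vartheta^{-k}$ tends to infinity, so it attains a new maximum on an infinite set $\mathcal K$ of indices. For $k\in\mathcal K$,
$$
S_{k-1}\le\sum_{i<k}D_k\vartheta^{i-k}\le\frac{D_k}{\vartheta-1}. \tag{18}
$$

Suppose that $f$ has rational coefficients with common denominator $N$. The identity
$$
\Phi_{k+1}(z;v_1,\dots,v_{k+1})=\Phi_k(f(z)+v_1;v_2,\dots,v_{k+1})
$$
shows by induction that $N^{S_{k-1}}\Phi_k$ has integer coefficients. Thus $|c_k|\ge N^{-S_{k-1}}$, and (18) gives (17).

For a family with parameter vector $y$, discard the null set on which some nonzero integer polynomial in $y$ vanishes. On the remaining set, the $D_k$ are constant and the leading terms can be selected independently of $y$. The same induction shows that $N^{S_{k-1}}c_k(y)$ is a nonzero integer polynomial of degree at most $CS_{k-1}$. Let $y$ be uniform on any cube of side $2$. Lemma 4 and (18) give
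$$
\mathbb E\left[\log^+\frac1{|c_k(y)|}\right]\le CD_k,\qquad k\in\mathcal K .
$$
By Fatou's lemma, (17) holds for almost every $y$, with $C_1$ depending on $y$. $\square$

**Example 2.** Consider the cubic maps
$$
f_1(z)=(z_2,\ 2z_1+z_1^3),\qquad f_2(z)=(z_2,\ z_1+z_2^3),
$$
with Gaussian disturbance. Their degree sequences are $3^{\lceil k/2\rceil}$ and $3^k$, so their dynamical degrees are $\sqrt3$ and $3$.

With $B=I$, Rayleigh fading and delayed CSI, the first process is stabilizable and the second is not. The map $f_2$ preserves area, so a bound based on the Jacobian determinant cannot detect this.

With the single input $B=(0,1)^T$, current CSI and $n=2$, condition (13) holds for both maps. The critical diversity orders are then $2/3$ and $8/9$.

**Remark 1.** Theorem 2 leaves open the case $\delta^n=\kappa$, sufficiency without (13), and Gaussian disturbances for the exceptional coefficients. For $n=1$, condition (13) amounts to full actuation of the drift. Almost sure divergence is proved only for scalar processes. The stabilizing schemes have unbounded peak power, while the impossibility results also apply under any peak limit.

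## IV. The Markov Chain Case

We now let $g_j$ be a stationary ergodic Markov chain whose stationary law satisfies (2) and $\mathbb E[G_j]<\infty$. For $0<x\le1$, assume that
$$
\begin{aligned}
\Pr(G_j\le x\mid g_{j-1})&\le c_+x^d&&\text{always},\\
\Pr(G_j\le x\mid g_{j-1})&\ge c_-x^d&&\text{if }G_{j-1}\le1 .
\end{aligned} \tag{19}
$$
These conditions hold with $d=1$ for first-order Gauss–Markov Rayleigh fading with any correlation coefficient of modulus less than one.

**Corollary 1.** Under these assumptions, Lemmas 1–3 and Theorems 1 and 2 hold with the same $\kappa$.

*Proof.* "$\Leftarrow$" The upper bound in (19) gives (4) and the bound on $\mathbb E[h(g_j)^2]$ conditionally on all earlier blocks, with uniform constants. The sufficiency proofs use the independence of the gains only through these two bounds.

"$\Rightarrow$" In Lemma 2, draw $g_0,\dots,g_{r-1}$ successively, each from its conditional law restricted to $G_j\le\epsilon_j$. Draw later gains from the original transition law. Since $\epsilon_{j-1}\le1$, each likelihood factor is still at most $1/(c_-\epsilon_j^d)$. Lemma 2 and the necessity part of Theorem 2 follow as before.

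For the claim in Theorem 1, suppose that the chain starts after a gain of at most $1$, and require also that $\mathbb E[G_{\lfloor k/n\rfloor}]\le M2^k$. Jensen's inequality and (6) give $\mathbb E'\log(1+G_j)\le\log(1+P_k)$. Hence (12), and with it the claim, remains valid.

Accordingly, replace $X(jn+i)^2$ by $X(jn+i)^2+G_{j+\lfloor i/n\rfloor}$ in the definition of $\mathcal E_j$. By Fatou's lemma, $\liminf_JJ^{-1}\sum_{j<J}\mathcal E_j<\infty$ almost surely. By the ergodic theorem, the indices with $G_{j-1}\le1$ have positive density. Thus $\mathcal E_j$ cannot tend to infinity along these indices, and Lévy's zero-one law applies as before. $\square$

## V. Exponential Moments of Linear Systems

Linear processes have $\delta=1$, so they lie below the threshold. For them, $\kappa$ instead limits how light the tail of the state can be made.

Let $f(z)=Az$, $B=I$ and $n=1$, and let the disturbance be Gaussian with covariance $\Sigma_V$. The fading may be i.i.d. or as in Section IV. Let $\eta^*$ be the supremum of all $\eta\ge0$ for which some finite-power scheme achieves
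$$
\sup_k\mathbb E\left[e^{\eta|Z(k)|^2/2}\right]<\infty .
$$

**Theorem 3.** If $\rho(A)^2\ge\kappa$, then $\eta^*=0$. Otherwise $\eta^*=1/\lambda_{\max}(\Sigma)$, where
$$
\Sigma=\kappa^{-1}A\Sigma A^T+\Sigma_V. \tag{20}
$$

*Proof.* Write $\|v\|^2=v^T\Sigma_V^{-1}v$.

"$\ge$" Let $\max\{1,\rho(A)^2\}<\theta<\kappa$ and $0<\epsilon<1$. Apply Lemma 3 with $U^*(k)=-AZ(k)$ and
$$
u_0=\tfrac{1-\epsilon}2\|V(-1)\|^2,\qquad
\sigma_k=\tfrac{1-\epsilon}2\left(\|V(k)\|+C+C|W(k)|^{1/2}\right)^2 .
$$
Both $e^{u_0}$ and $e^{\sigma_k}$ have finite means. Take $C$ so large that $\sigma_k\ge\frac{1-\epsilon}2\|\tilde V(k)\|^2$, where $\tilde V=V+\xi$ and $\xi(-1)=0$.

Let $r$ be the number of consecutive steps with $\gamma=0$ just before time $k$. Then
$$
Z(k)=\sum_{i=0}^rA^i\tilde V(k-1-i),\qquad u_k\ge\frac{1-\epsilon}2\sum_{i=0}^r\theta^i\|\tilde V(k-1-i)\|^2 .
$$
Put $\Sigma_\theta=\sum_{i\ge0}\theta^{-i}A^i\Sigma_V(A^i)^T$. The Cauchy–Schwarz inequality gives
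$$
(1-\epsilon)|Z(k)|^2\le2\lambda_{\max}(\Sigma_\theta)\,u_k .
$$
The power is therefore finite by (15), and $\eta^*\ge(1-\epsilon)/\lambda_{\max}(\Sigma_\theta)$. Now let $\epsilon\to0$ and $\theta\to\kappa$.

"$\le$" If $\kappa=\infty$, the bound follows from $Z(0)=V(-1)$. Otherwise fix $r\ge1$. Let $\lambda$ be the largest eigenvalue of $\sum_{i=0}^r\kappa^{-i}A^i\Sigma_V(A^i)^T$, with unit eigenvector $w$. Put $v_i=\kappa^{i-r}\Sigma_V(A^{r-i})^Tw$. Then
$$
\sum_{i=0}^rw^TA^{r-i}v_i=\sum_{i=0}^r\kappa^{r-i}\|v_i\|^2=\lambda .
$$

Apply Lemma 2 with $\nu_i$ uniform on the unit cube centered at $\pm tv_i$, using one common sign. For large $t$, the values $\omega_i=t^2\|v_i\|^2/2+O(t)$ serve for both signs. The contribution of the controls to $w^TZ(r)$ therefore has the same $\mathbb Q$-law for both signs. For one of them, $\mathbb Q(|Z(r)|\ge t\lambda-O(1))\ge1/2$. By (7),
$$
\mathbb P\big(|Z(r)|\ge t\lambda-O(1)\big)\ge\exp\left(-t^2\lambda/2-O(t)\right).
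$$
Letting $t\to\infty$ shows that the exponential moment is infinite when $\eta\lambda>1$. As $r\to\infty$, $\lambda$ tends to $\lambda_{\max}(\Sigma)$ if $\rho(A)^2<\kappa$, and to infinity otherwise. $\square$

**Remark 2.** Equation (20) also gives the stationary covariance under deadbeat control across an ideal link that drops packets independently with probability $1/\kappa$. In this sense, fast Rayleigh fading with delayed CSI acts on the tail of the state like the loss of half of the packets, however large the finite power budget is.

## VI. Conclusion

We have found the critical degree of nonlinear growth for stabilization with finite average power across an AWGN fading channel. It equals $\kappa^{1/n}$ and depends only on the diversity order, the block length and the transmitter's CSI. For scalar processes satisfying (8) with Gaussian disturbance, the condition is necessary and sufficient, and its failure forces almost sure divergence. For polynomial vector processes, under the assumptions of Theorem 2, the same threshold applies to the dynamical degree. The value of the minimum power below the threshold remains open.
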